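# Efficient Inference from One Connected Component of a Sparse Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse networks are routinely analysed through their largest connected component, and fitting a model to that component as if it were the whole network gives biased estimates. We show that this selection can be undone in closed form, with no knowledge of the discarded nodes, not even their number. We give a formula for the link probabilities after selection, with a finite-sample error bound that holds for every model with independent dyads. For block models and for models with sender and receiver effects, the error summed over all pairs is bounded by a constant, however sparse the network and however unequal its degrees. In logistic models, the resulting corrected likelihood gives asymptotically normal estimators that are efficient given the selected nodes. We also find the limits of such inference. When the error bound is constant, the density can be recovered if and only if the expected number of independent cycles diverges, whereas covariate effects can be recovered even from a tree. The uncorrected analysis is valid if and only if the expected number of bridges is negligible compared with the square root of the number of links.

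**Keywords:** Data-selective inference; Conditional likelihood; Giant component; Network reliability; Sparse networks.

## 1 Introduction

A network rarely reaches the statistician whole. Crawlers record only what can be reached from a seed, repositories distribute the largest component, and analysts remove isolated nodes because their algorithms fail on them. In each case the remaining nodes have been chosen by their links, which are the response variables of the model.

Stein & Leng (2021, 2022) named the resulting practice *data-selective inference* and asked whether it can be valid. They computed its bias in the Erdős–Rényi model and measured it by simulation in a stochastic block model. They recommended modelling all the nodes, for instance with their sparse random graph model (SRGM) for directed networks,

$$\operatorname{logit}P(A_{ij}=1)=\mu+\alpha_i+\beta_j+\gamma^TZ_{ij},\tag{1}$$

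in which $\alpha$ and $\beta$ are sparse. That advice cannot be followed once the other nodes are gone. This paper asks what can be learnt from the component alone. There are three obstacles.

1. **Unknown population.** The marginal likelihood of the component involves the number and the covariates of the discarded nodes.
2. **Intractability.** Conditioning on the selected nodes removes these unknowns. It introduces the probability that a random graph is connected, which is #P-hard to compute (Provan & Ball 1983).
3. **Precision.** The error in the derivative of its logarithm must be small compared with the standard deviation of the score. Approximations on the exponential scale do not give this.

We overcome all three with one formula. Let $S$ be the node set of the component and suppose that distinct pairs of nodes, or dyads, are independent. Put

$$x_{ij}=-\log P(\text{no link between }i\text{ and }j),\qquad \lambda_i=\sum_{j\in S\setminus\{i\}}x_{ij},\qquad b_i=\frac1{e^{\lambda_i}-1}.$$

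If $\ell_{\rm N}$ is the naive log-likelihood, which treats $S$ as the whole network, we propose to maximize

$$\ell=\ell_{\rm N}-\sum_{i\in S}\log(1-e^{-\lambda_i}).\tag{2}$$

This criterion costs no more to evaluate than $\ell_{\rm N}$. Its accuracy is governed by the single number

$$\kappa=\sum_{j\in S}\nu_j,\qquad \nu_j=\max_{i\in S\setminus\{j\}}\frac{x_{ij}}{\lambda_i}.\tag{3}$$

Always $\kappa\ge1$, and $\kappa$ can be read as the number of essentially different distributions from which nodes draw their partners. Under (1), with $\gamma^TZ_{ij}$ bounded and link probabilities at most $1/2$, it is bounded whatever $S$, $\mu$, $\alpha$ and $\beta$ may be.

### 1.1 The bias in closed form

Theorem 1 shows that selection multiplies the probability of a link between $i$ and $j$ by

$$1+b_i+b_j,\tag{4}$$

up to errors in the link probabilities that sum to $O(\kappa)$ over all pairs.

**The Erdős–Rényi model.** Let $p=\lambda/n$ with $\lambda>1$, and let $z<1$ solve $z=e^{\lambda(z-1)}$. In the giant component $e^{-\lambda_i}\to z$, so (4) tends to $(1+z)/(1-z)$. This is the bias found by Stein & Leng (2021, Proposition 1).

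**The stochastic block model.** For the symmetric two-block model with mean degrees 2 and 3, formula (4) gives 1.510 and 1.127. The values they obtained by simulation are 1.5102 and 1.1265. For two blocks with unequal degrees, and hence with values $b_1\ne b_2$, the cross ratio $P_{11}P_{22}/P_{12}^2$ is multiplied by

$$\frac{(1+2b_1)(1+2b_2)}{(1+b_1+b_2)^2}<1.$$

Selection therefore weakens homophily, and it creates heterophily in a model that has neither.

### 1.2 Previous work and contributions

Likelihoods for networks sampled by following links are well developed when the population is known (Handcock & Gile 2010). Pattison et al. (2013) use conditioning to dispense with the population size in snowball samples. Conditioning on a selection event is the principle of selective inference (Fithian et al. 2014), and (2) has the form of the zero-truncated likelihood of capture–recapture (Huggins 1989). Auerbach et al. (2026) treat a different selection problem, in which groups are chosen within an observed network.

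For the Erdős–Rényi model, connection probabilities and the associated limit laws are known precisely (Stepanov 1970, Bender et al. 1990, Pittel & Wormald 2005, van der Hofstad & Spencer 2006). For inhomogeneous graphs, the closest result is due to Andreis et al. (2023, Corollary 1.6). When the link probabilities are $1/n$ times a continuous irreducible kernel, they identify the exponential rate of the connection probability. That rate is the continuum form of $n^{-1}\sum_i\log(1-e^{-\lambda_i})$, so the leading term in (2) is theirs. Their error is $o(n)$ and gives no control of the score on the scale of its fluctuations.

Andreis & Veshaj (2026) use that rate to count connected multitype graphs. Hu & Sun (2026) treat a fixed number of cycles, and Ma & Sun (2026) obtain Gaussian limits for the giant component of a given population. Guo & Jerrum (2019) give a randomized polynomial-time approximation of the connection probability.

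**Main contributions.** We answer three questions.

- *How does selection change the model?* Theorem 1 bounds the error of (4) for arbitrary link probabilities. It needs no kernel, no expansion property and no restriction on the degrees, and the order of its bound is attained.
- *What can be recovered, and how well?* Theorem 2 gives efficient inference from (2). Theorem 3 shows when the density is recoverable. For link probabilities of order $1/n$, the boundary is $|S|\asymp n^{2/3}$, the component size at which Stein & Leng (2021) expected recovery to fail.
- *When is the uncorrected analysis valid?* Theorem 4 gives a necessary and sufficient condition.

Two ideas in the proofs are borrowed. Nachmias & Peres (2022) studied spanning trees by combining a lower bound on each effective resistance with the known number of edges in a tree. We argue similarly, but the number of bridges is unknown here, and bounding it is the main new step. Deriving a central limit theorem from accurate means under small tilts follows Johansson (1998).

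### 1.3 Notation and the plan

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the maximum norm, and $a\wedge b=\min(a,b)$. The positive constants $c,C$ may change from line to line. For matrices, $\succeq$ and $\asymp$ refer to the positive semidefinite order. Components of a directed graph are weak components. A *bridge* is an edge whose deletion disconnects a connected graph. Covariates are treated as fixed.

Section 2 defines the estimator, Section 3 states the theory, Section 4 gives examples and Section 5 concludes. The theorems are proved in the supplementary materials.

## 2 Estimation

We allow any rule that selects one component by looking only at the partition of the nodes into components. Examples are the component with the most nodes and the component of a given seed. Let $H$ be the selected graph and $S$ its node set, with $|S|\ge2$. We assume that every $x_{ij}$ is finite, and we omit pairs with $x_{ij}=0$ from all sums.

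Given the partition, the links inside $S$ are constrained only by the event $\mathcal C$ that they connect $S$. Hence, given $S$, the graph $H$ follows the model on $S$ conditioned on $\mathcal C$. Its exact log-likelihood is

$$\ell^*=\ell_{\rm N}-\log P(\mathcal C)=\ell-\Delta,\qquad \Delta=\log P(\mathcal C)-\sum_{i\in S}\log(1-e^{-\lambda_i}).\tag{5}$$

Conditioning is forced on any exactly unbiased method that knows nothing about the population. Indeed, suppose a function of $H$ has mean zero for every population $V$. Then it has mean zero given $S=V$, by induction on $|V|$, because the proper subsets of $V$ contribute nothing. All inferential statements below are conditional on $S$.

For estimation we use a logistic model. Let $e$ range over the possible links in $S$, directed or undirected, and write $i,j$ for the endpoints of $e$. Before selection the indicators $A_e$ are independent, with

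$$p_e=\frac{e^{\eta_e}}{1+e^{\eta_e}},\qquad \eta_e(\theta)=o_e+D_e^T\theta,\qquad\theta\in\Theta\subset\mathbb R^d.$$

The offsets $o_e$ are known, and $D$ is the design matrix with rows $D_e^T$. Put $x_e=\log(1+e^{\eta_e})$. Then $x_{ij}$ is the sum of $x_e$ over the links between $i$ and $j$, and $\lambda_i=\sum_{e\ni i}x_e$. Since $\sum_ex_e=\sum_i\lambda_i/2$, the criterion (2) becomes

$$\ell(\theta)=\sum_eA_e\eta_e-\psi(\eta),\qquad\psi(\eta)=\sum_{i\in S}\log\{2\sinh(\lambda_i/2)\}.\tag{6}$$

Our estimator is $\hat\theta=\arg\max_\Theta\ell$. Its score equation is

$$\sum_eD_e\{A_e-p_e(1+b_i+b_j)\}=0.$$

Standard errors are read from $I(\theta)=-\nabla^2\ell(\theta)$, which does not involve the $A_e$.

## 3 Theory

The assumptions below are needed only for Theorems 2–4. Limits refer to a sequence of node sets and models, and quantities without an argument are evaluated at the target $\theta_0$. Write $m_e=x_e(1+b_i+b_j)$.

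**Assumption 1.** The set $\Theta$ is convex and contains every $\theta$ with $\|D(\theta-\theta_0)\|_\infty\le1$. The true linear predictor is $\eta(\theta_0)+\zeta$, where $\|\zeta\|_\infty=O(1)$.

The vector $\zeta$ represents effects omitted from the fit, such as the sparse node effects in (1). We set $\omega=\sum_em_e|\zeta_e|$ and $\bar\kappa=\sup_\Theta\kappa$.

**Assumption 2.** $\delta:=\max_e x_e/(1\wedge\lambda_i\wedge\lambda_j)\to0$.

**Assumption 3.** The matrix $I$ is positive definite, and the leverage $h=\max_eD_e^TI^{-1}D_e$ satisfies $h(\bar\kappa+d+\omega)^2\to0$.

Assumption 2 says that link probabilities are small and that no node depends on a single partner. It places no lower bound on the $\lambda_i$. Assumption 3 allows the dimension to grow.

### 3.1 Accuracy of the correction

Let $\rho_{ij}=P(\mathcal C\mid i\text{ and }j\text{ are linked})/P(\mathcal C)$. By Bayes' rule, this is the exact factor by which selection multiplies the probability of any nonempty state of the dyad.

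**Theorem 1.** *For every model with independent dyads and every $S$ with $P(\mathcal C)>0$,*

$$\sum_{i<j}x_{ij}\,\bigl|\rho_{ij}-(1+b_i+b_j)\bigr|=\sum_{i<j}x_{ij}\Bigl|\frac{\partial\Delta}{\partial x_{ij}}\Bigr|\le400\,\kappa.$$

Any link function and any form of reciprocity is allowed. In the logistic model, $\partial x_e/\partial\eta_e=p_e\le x_e$, so the theorem gives

$$\sum_e\bigl|P(A_e=1\mid S)-p_e(1+b_i+b_j)\bigr|=\sum_e\Bigl|\frac{\partial\Delta}{\partial\eta_e}\Bigr|\le400\,\kappa.\tag{7}$$

We have not optimized the constant, but the order $\kappa$ cannot be improved. Take $k\ge2$ complete graphs with equal weights and $\lambda_i=1$, and join them in a chain by $k-1$ pairs whose $x_{ij}$ tend to zero. Then $\kappa\asymp k$. Each joining pair is linked with conditional probability one, while (4) predicts a probability near zero.

Theorem 1 also determines the connection probability itself.

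**Corollary 1.** *Let $\chi$ be the minimum of $\sum_{i\in U,\,j\in S\setminus U}x_{ij}$ over nonempty proper subsets $U$ of $S$. Then*

$$\Bigl|\log P(\mathcal C)-\sum_i\log(1-e^{-\lambda_i})\Bigr|\le\log2+400\,\kappa\log\max(1,|S|/\chi).$$

*Proof.* Replace $x$ by $tx$. This leaves $\kappa$ unchanged, so $|d\Delta/d\log t|\le400\kappa$. At $t=\max(1,|S|/\chi)$, every cut is empty with probability at most $e^{-|S|}$. Union bounds then put both $P(\mathcal C)$ and $\prod_i(1-e^{-t\lambda_i})$ in $[1/2,1]$, so $|\Delta|\le\log2$ there. Integrate back to $t=1$. ∎

For kernels bounded above and away from zero, this reduces the error $o(n)$ of Andreis et al. (2023) to $O(\log n)$. It also applies to spatial models that have no limiting kernel.

### 3.2 Inference

**Theorem 2.** *Under Assumptions 1–3, $\hat\theta$ exists and is unique with probability tending to one. For any sequence of nonzero vectors $a\in\mathbb R^d$,*

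$$\frac{a^T(\hat\theta-\theta_0)}{\{a^TI(\hat\theta)^{-1}a\}^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$

*If $\zeta=0$, then $\hat\theta$ is efficient in the following sense. The Fisher information $I^*$ and the maximizer $\hat\theta^*$ of the exact likelihood (5) satisfy*

$$\|I^{-1/2}I^*I^{-1/2}-\mathrm{Id}\|\to0,\qquad\|I^{1/2}(\hat\theta-\hat\theta^*)\|=O_P(\bar\kappa\sqrt h)=o_P(1).$$

For fixed $d$ and $\zeta=0$, the proof shows that the conditional experiment is locally asymptotically normal and that the standardized estimator is equivalent to its central sequence. Thus no regular estimator in that experiment has smaller asymptotic variance (van der Vaart 1998, Chapter 8). If the assumptions hold in probability for the random set $S$, the confidence intervals also have the correct unconditional coverage.

### 3.3 What a component can reveal

Define

$$M=\sum_i\frac{\lambda_i}2\coth\frac{\lambda_i}2,\qquad s=M-|S|,\qquad B=\sum_i\lambda_ib_i.$$

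These approximate the expected numbers of links, independent cycles and bridges in $H$. The number of independent cycles is $\sum_eA_e-|S|+1$. When $\zeta=0$, we show in Appendix C that its mean is $\{1+O(\delta)\}s+O(\kappa)$.

Write $E_i$, $\operatorname{Var}_i$ and $\operatorname{Cov}_i$ for moments over the links $e\ni i$, with weights $x_e/\lambda_i$.

**Assumption 4.** We have $\eta_e=o_e+\mu+\gamma^TZ_e$, where $Z_e$ is uniformly bounded and of fixed dimension, and $\sum_i(1+\lambda_i)\operatorname{Cov}_i(Z)\succeq cM\,\mathrm{Id}$.

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold.*

*(a) If $\bar\kappa+\omega=o(\sqrt s)$, then $I\asymp\operatorname{diag}(s,M,\dots,M)$ and Theorem 2 applies. In particular, $\hat\mu-\mu_0=O_P(s^{-1/2})$ and $\hat\gamma-\gamma_0=O_P(M^{-1/2})$.*

*(b) If $\zeta=0$ and $s+\kappa=O(1)$, then no estimator of $\mu$ is consistent under both $\mu_0$ and $\mu_0-1$, even if $\gamma_0$ is known.*

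*(c) If $\zeta=0$ and $s+\kappa=o(\sqrt M)$, then the maximizer $\check\gamma$ of*

$$\ell_0(\gamma)=\sum_eA_e\gamma^TZ_e-\sum_i\log\sum_{e\ni i}\exp(o_e+\gamma^TZ_e)$$

*satisfies $J^{1/2}(\check\gamma-\gamma_0)\xrightarrow{d}\mathcal N(0,\mathrm{Id})$, where $J=-\nabla^2\ell_0(\gamma_0)\asymp M\,\mathrm{Id}$. Although $\ell_0$ does not involve $\mu$, this estimator is as efficient as if $\mu_0$ were known.*

For a correctly specified model with bounded $\bar\kappa$, the density is therefore recoverable exactly when the expected number of independent cycles diverges. Covariate effects are recoverable on both sides of this boundary.

### 3.4 Validity of the uncorrected analysis

Let $\tilde\theta$ maximize $\ell_{\rm N}$. Put $I_{\rm N}=\sum_ep_e(1-p_e)D_eD_e^T$ and $X=\sum_ep_e$.

**Theorem 4.** *Assume the conditions of Theorem 3(a) with $\zeta=0$, and suppose $I_{\rm N}\succeq cX\,\mathrm{Id}$. Then*

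$$I_{\rm N}^{1/2}(\tilde\theta-\theta_0)\xrightarrow{d}\mathcal N(0,\mathrm{Id})\quad\text{if and only if}\quad B=o(\sqrt M).$$

## 4 Examples

**Degree heterogeneity and blocks.** Suppose $x_{ij}$ is within a factor $C$ of $w_iw_j$, for arbitrary positive weights. Unless $i$ is the heaviest node, $x_{ij}/\lambda_i\le2C^2w_j/\sum_{l\in S}w_l$. The heaviest node adds at most one to (3), so $\kappa\le2C^2+1$. Applying this argument separately to incoming and outgoing links gives the bound on $\kappa$ claimed for (1). Applying it within each block gives $\kappa=O(k)$ for a degree-corrected model with $k$ blocks and link probabilities at most $1/2$, whatever its connectivity matrix.

**The SRGM.** Take (1) with $e^{\mu_0}\asymp1/n$ and bounded $\alpha,\beta,\gamma_0,Z$. Fit $(\mu,\gamma)$ by (6) over $\mathbb R$ times a large ball, leaving $\zeta_{ij}=\alpha_i+\beta_j$ out of the fit. If $k$ nodes of $S$ have nonzero effects, then

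$$\bar\kappa=O(1),\qquad\delta\asymp|S|^{-1},\qquad M\asymp|S|,\qquad s\asymp|S|^3/n^2,\qquad\omega=O(k).$$

Suppose the $Z_{ij}$ are drawn independently, with covariance matrices bounded below. With probability tending to one, Assumption 4 then holds simultaneously for all $S$ with $|S|\ge C\log n$. To see this, pair off the outgoing links of each node. In a unit direction $t$, the quadratic form is at least $c/|S|$ times a sum of order $|S|^2$ independent terms $\{t^T(Z_{ij}-Z_{il})\}^2$. Hoeffding's inequality gives failure probability $e^{-c|S|^2}$, which survives a union bound over $S$ and a finite net of directions.

Inference for $(\mu,\gamma)$ is thus valid whenever $|S|/n^{2/3}\to\infty$ and $k=o(|S|^{3/2}/n)$. For a giant component this allows $o(\sqrt n)$ unknown node effects at bounded average degree.

**Spatial networks.** Suppose $\lambda_i\asymp1$ and that, throughout $\Theta$, $x_{ij}\le\lambda_i/R$ for all pairs. Then $\bar\kappa\le|S|/R$ and $s\asymp|S|$. The condition on $\bar\kappa$ in Theorem 3(a) holds once $R/\sqrt{|S|}\to\infty$, in any geometry.

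**The Erdős–Rényi model.** Let $p=\lambda/n$ with $1+c\le\lambda=O(\log n)$. In the giant component, $B\asymp n\lambda e^{-\lambda}$ and $M\asymp n\lambda$. By Theorem 4, the uncorrected analysis is valid exactly when

$$2\lambda-\log n-\log\log n\to\infty.$$

This is about half the connectivity threshold. Equivalently, the expected number of isolated nodes must be $o(\sqrt{n/\log n})$. Discarding a vanishing fraction of the nodes can therefore already invalidate the analysis.

## 5 Conclusion

The selection of a connected component can be corrected by adding one term per node to the log-likelihood. The correction uses nothing outside the component, and under Assumptions 1–3 it is asymptotically as good as the exact conditional likelihood. It fails to recover the density in nearly acyclic components, where no conditional method can succeed.

Several problems remain open. Theorem 1 applies when every node has its own parameter or a latent label, but Theorem 2 does not provide inference in those settings. When $\kappa$ is of order $\sqrt s$ or larger, as on a lattice, further correction terms may be needed. Selection by $k$-cores or by degree thresholds leads to different conditioning events, which we have not treated.

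# Supplementary Materials

## A Proof of Theorem 1

### A.1 Reduction to bridges

Fix a pair $i,j$. Let $\pi=P(\mathcal C)$, and let $\pi_1$ and $\pi_0$ be the probabilities of $\mathcal C$ given that the pair is and is not linked. Then $\pi=(1-e^{-x_{ij}})\pi_1+e^{-x_{ij}}\pi_0$, so

$$\partial\pi/\partial x_{ij}=e^{-x_{ij}}(\pi_1-\pi_0)=\pi_1-\pi.$$

Hence $\partial\log\pi/\partial x_{ij}=\rho_{ij}-1$, which gives the equality in Theorem 1.

These quantities depend on the model only through $x$. In this appendix we may therefore take $H$ to be the multigraph with independent $\mathrm{Poisson}(x_{ij})$ numbers of edges, conditioned to be connected. The probability that $i$ and $j$ are joined by a bridge is

$$q_{ij}=x_{ij}e^{-x_{ij}}(\pi_1-\pi_0)/\pi=x_{ij}(\rho_{ij}-1).$$

It remains to show that

$$\sum_{i<j}|q_{ij}-x_{ij}(b_i+b_j)|\le400\kappa.\tag{8}$$

We bound each $q_{ij}$ from below and their sum from above.

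Set $x_{ii}=0$. For node sets $U,U'$, write $x(U,U')=\sum_{i\in U,j\in U'}x_{ij}$, and let $\lambda(U)$ and $\nu(U)$ be the sums of $\lambda_i$ and $\nu_i$ over $U$. By (3),

$$x(U,U')\le\lambda(U)\nu(U'),\qquad\nu(S)=\kappa.\tag{9}$$

Let $f(t)=t/(e^t-1)$ with $f(0)=1$, so that $f(\lambda_i)=\lambda_ib_i$. The function $f(t)=(t/2)\coth(t/2)-t/2$ is convex and decreasing. Also $1/f(t)=\int_0^1e^{tu}\,du$ is log-convex, which gives $f(t)f(t')\ge f(t+t')$.

We repeatedly condition on $H-i$, the graph with node $i$ deleted. The graph $H$ is connected exactly when $i$ has an edge to every component $K$ of $H-i$. Therefore:

**(R)** Given $H-i$, the sets of edges from $i$ to its different components are independent. The number of edges to $K$ is Poisson with mean $x(i,K)$, conditioned to be positive, and so equals one with probability $f(x(i,K))$. Given that number, the endpoints can be drawn independently with probabilities $x_{ij}/x(i,K)$, $j\in K$.

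### A.2 A lower bound for every pair

**Lemma 1.** *There are $\varepsilon_{ij}\ge0$ with $\sum_{i<j}\varepsilon_{ij}\le2\kappa$ such that $q_{ij}\ge x_{ij}(b_i+b_j)-\varepsilon_{ij}$.*

*Proof.* Delete all bridges and call the resulting components *pieces*. Let $U_i$ be the piece containing $i$. Given the pieces and the edges inside them, the bridges form a spanning tree of the network in which each piece is contracted to a point. Any such tree yields the same pieces, and its probability is proportional to the product of its weights $x_{ij}$.

By Kirchhoff's formula (Lyons & Peres 2016, Chapter 4), $i$ and $j$ are joined by a bridge with conditional probability $x_{ij}\mathcal R(U_i,U_j)$. Here $\mathcal R$ is effective resistance in the contracted network, with $\mathcal R(U,U)=0$. For $U\ne U'$, the Dirichlet principle states that

$$\mathcal R(U,U')=\sup_\phi\Bigl[2\{\phi(U)-\phi(U')\}-\sum_{i<j}x_{ij}\{\phi(U_i)-\phi(U_j)\}^2\Bigr].$$

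Take $\phi(U)=1/\lambda(U)$, $\phi(U')=-1/\lambda(U')$, and $\phi=0$ elsewhere. This gives

$$\mathcal R(U,U')\ge\frac1{\lambda(U)}+\frac1{\lambda(U')}-\frac{2x(U,U')}{\lambda(U)\lambda(U')}.$$

Consider the amounts by which $x_{ij}\mathcal R(U_i,U_j)$ falls short of $x_{ij}\{1/\lambda(U_i)+1/\lambda(U_j)\}$. Their sum over $i<j$ is at most

$$\sum_{U'}\sum_{U\ne U'}\frac{x(U,U')^2}{\lambda(U)\lambda(U')}+\sum_U\frac{x(U,U)}{\lambda(U)}\le\sum_{U'}\nu(U')\sum_U\frac{x(U,U')}{\lambda(U')}+\sum_U\nu(U)=2\kappa,$$

by (9). Let $\varepsilon_{ij}$ be the expected shortfall.

Finally, $U_i=\{i\}$ exactly when $i$ has a single edge to each component of $H-i$. By (R), this has conditional probability $\prod_Kf(x(i,K))\ge f(\lambda_i)$. Hence $E\{1/\lambda(U_i)\}\ge f(\lambda_i)/\lambda_i=b_i$, and the lemma follows. ∎

### A.3 Sets separated by one node

In a connected graph with a root $r$, let $T_i$ be the set of nodes all of whose paths to $r$ contain $i$. Thus $i\in T_i$, and $T_r$ contains every node. For $i\ne r$, the complement of $T_i$ is the component containing $r$ after $i$ is deleted. We use three elementary facts.

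- **(T1)** No edge joins $T_i\setminus\{i\}$ to the complement of $T_i$.
- **(T2)** The set $T_i$ is connected, since a path from any of its nodes to $r$ stays in $T_i$ until it reaches $i$.
- **(T3)** The sets $T_i$ are distinct, and any two are nested or disjoint.

For (T3), let $v\in T_i\cap T_j$ with $i\ne j$, and take a simple path from $v$ to $r$. Suppose it meets $i$ before $j$. Then every path from $i$ to $r$ contains $j$, since otherwise $v$ could avoid $j$. Hence $T_i\subset T_j$. The final segment of the path shows that $j\notin T_i$.

Let $K$ be a component of $H-i$. A *cap* of $K$ is a set $K\setminus L$ with $\nu(K\setminus L)\le1/8$, where $L$ is a component of $K-m$ for some node $m\in K$. Caps are determined by $H-i$. Put $w_i=1-f(\lambda_i)$.

**Lemma 2.** *Condition on $H-i$, and let $K$ be a component with $x(i,K)\ge3\lambda_i/8$. With probability at least $w_i/4$, no cap of $K$ contains all the neighbours of $i$ in $K$.*

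*Proof.* By (9), $\nu(K)\ge3/8$, so any two caps miss a common node of $K$. If $K$ is rooted at that node, both caps have the form $T_m$. By (T3) they are nested or disjoint. Hence the maximal caps are disjoint.

By (R) and the concavity of $1-f$, node $i$ has at least two edges to $K$ with probability

$$1-f(x(i,K))\ge w_i\,x(i,K)/\lambda_i.$$

Given this event, one cap can contain all the endpoints only if the second lies in the maximal cap containing the first. By (9), this has probability at most $\lambda_i/\{8x(i,K)\}$. The required probability is thus at least $w_i\{x(i,K)/\lambda_i-1/8\}\ge w_i/4$. ∎

### A.4 A deterministic count

Fix a root $r\in S$, form the sets $T_i$ in $H$, and put $\sigma_i=\nu(T_i)$. By (T3), inclusion makes the nodes into a rooted tree. The parent $\mathrm{pa}(i)$ of $i\ne r$ indexes the smallest of these sets that strictly contains $T_i$. We say that a node $i$

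- is *large* if $\sigma_i>1/16$;
- is *regular* if it has a large child $i'$ with $\sigma_i-\sigma_{i'}\le1/16$;
- is *irregular* if it is large and not regular;
- is *exceptional* if it is irregular or is the parent of an irregular node;
- *jumps* if $i\ne r$ and $\sigma_{\mathrm{pa}(i)}-\sigma_i>1/16$.

**Lemma 3.** *In every connected graph on $S$, at most $64\kappa$ nodes are exceptional, and $\sum_{i\text{ jumps}}(1\wedge\sigma_i)\le33\kappa$.*

*Proof.* The large nodes form a subtree containing $r$. A regular node has exactly one large child.

Consider an irregular node $i$ with at most one large child. Remove from $T_i$ the set of that child, if there is one. What remains has $\nu$-mass greater than $1/16$, and these remainders are disjoint for different $i$. There are therefore at most $16\kappa$ such nodes. They include all leaves of the subtree, and the nodes with two or more large children are fewer than the leaves. Hence at most $32\kappa$ nodes are irregular, and at most $64\kappa$ are exceptional.

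A large node that jumps has an irregular parent. In a rooted tree, the number of children minus one sums to $-1$ over the nodes, and regular nodes contribute zero to this sum in our subtree. Thus the irregular nodes have at most $32\kappa$ large children in total.

A node that jumps and is not large has a large parent. The sets $T_i$ of such nodes are therefore disjoint, and their masses sum to at most $\kappa$. Adding the two contributions gives $33\kappa$. ∎

### A.5 An upper bound for the number of bridges

**Lemma 4.** $\sum_{i<j}q_{ij}\le\sum_if(\lambda_i)+388\kappa$.

*Proof.* For $i\ne r$, let $R_i=S\setminus T_i$ be the component of $H-i$ containing $r$. If $i$ is the endpoint of a bridge that is farther from $r$, that bridge is the only edge from $i$ to $R_i$. Conversely, a sole edge from $i$ to $R_i$ is such a bridge. By (R),

$$\sum_{i<j}q_{ij}=\sum_{i\ne r}E f(x(i,R_i)).$$

Convexity of $f$ on $[0,\lambda_i]$, together with (9), gives

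$$f(x(i,R_i))-f(\lambda_i)\le w_i\,x(i,T_i)/\lambda_i\le w_i(1\wedge\sigma_i).\tag{10}$$

Both $T_i$ and $\sigma_i$ are determined by $H-i$. Condition on $H-i$ and distinguish two cases.

*Case 1: $x(i,R_i)\ge\lambda_i/2$.* Suppose $i$ does not jump. Write $m=\mathrm{pa}(i)$ and $W=T_m\setminus T_i$. Then $\nu(W)\le1/16$, while $\nu(R_i)\ge1/2$ by (9). Hence $m\ne r$ and $W=R_i\setminus R_m$. The set $R_m$ is a component of $R_i-m$, so $W$ is a cap of $R_i$. By (T1) applied to $T_m$, it contains every neighbour of $i$ in $R_i$. Lemma 2 now gives

$$P(i\text{ jumps}\mid H-i)\ge w_i/4.$$

*Case 2: $x(i,T_i)>\lambda_i/2$.* Here $\sigma_i>1/2$, so $i$ is large. At most one component $K\subset T_i$ of $H-i$ satisfies

$$\nu(T_i\setminus K)\le1/8,\tag{11}$$

because two would force $\sigma_i\le1/4$. If this component exists, it is determined by $H-i$, and $x(i,K)\ge3\lambda_i/8$ by (9).

Suppose $i$ is not exceptional. Then $i$ is regular, and so is its large child $i'$. If $i''$ is the large child of $i'$, we have $\nu(T_i\setminus T_{i''})\le1/8$. By (T2), $T_{i'}$ lies in one component $K\subset T_i$ of $H-i$, and this component satisfies (11).

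Let $L$ be the component of $H-i'$ containing the connected set $T_{i''}$. By (T1), $L\subset T_{i'}\setminus\{i'\}$ and $i$ has no neighbour in $L$. Thus $L$ is a component of $K-i'$, and $K\setminus L$ is a cap containing every neighbour of $i$ in $K$. Lemma 2 gives

$$P(i\text{ is exceptional}\mid H-i)\ge w_i/4.$$

If no component satisfies (11), the same argument shows that this probability is one.

Combining the two cases and applying Lemma 3,

$$\sum_{i\ne r}w_iE(1\wedge\sigma_i)\le4E\Bigl[\sum_{i\text{ jumps}}(1\wedge\sigma_i)+\#\{\text{exceptional nodes}\}\Bigr]\le388\kappa.$$

Together with (10), this proves the lemma. ∎

### A.6 Putting it all together

Let $a_{ij}=q_{ij}-x_{ij}(b_i+b_j)$. Since $\sum_{i<j}x_{ij}(b_i+b_j)=\sum_if(\lambda_i)$, Lemma 4 gives $\sum_{i<j}a_{ij}\le388\kappa$. By Lemma 1, the negative parts of the $a_{ij}$ sum to at most $2\kappa$. Therefore $\sum_{i<j}|a_{ij}|\le392\kappa$, which proves (8) and Theorem 1. ∎

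## B Proof of Theorem 2

### B.1 Derivatives of the corrected likelihood

Let $G(t)=\log\{2\sinh(e^t/2)\}$, and let $g_k(\lambda)$ be its $k$th derivative at $t=\log\lambda$. Then

$$g_1=\frac\lambda2\coth\frac\lambda2,\qquad g_2=g_1-\frac{(\lambda/2)^2}{\sinh^2(\lambda/2)}.$$

We have $0<g_2\le g_1$. Expanding at zero and at infinity gives

$$g_1\asymp1+\lambda,\qquad g_1-1\asymp g_2\asymp\lambda\wedge\lambda^2,\qquad|g_3|\le Cg_2.\tag{12}$$

For a vector $v=(v_e)$, define

$$Q(v)=\sum_i\bigl\{g_1(\lambda_i)\operatorname{Var}_i(v)+g_2(\lambda_i)(E_iv)^2\bigr\},\qquad\mathcal E(v)=\sum_em_ex_ev_e^2.$$

**Lemma 5.** *At any $\eta$ where $\delta$ is below a sufficiently small absolute constant,*

$$\mathcal E(v)\le C\delta Q(v)+2\kappa\|v\|_\infty^2,\tag{13}$$

$$\tfrac14Q(v)-4\kappa\|v\|_\infty^2\le\psi''(v,v)\le3Q(v)+6\kappa\|v\|_\infty^2,\tag{14}$$

$$|\psi'''(u,v,v)|\le C\|u\|_\infty\{Q(v)+\kappa\|v\|_\infty^2\},\tag{15}$$

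$$|\psi''(u,v)|\le C\|u\|_\infty\sum_em_e|v_e|.\tag{16}$$

*Proof.* Since $b_i\le1/\lambda_i$, we have $m_e\le x_e(1+1/\lambda_i+1/\lambda_j)\le3\delta$. The links having an endpoint $j$ with $\lambda_j\ge1$ therefore contribute at most

$$3\delta\sum_{j:\lambda_j\ge1}\lambda_jE_j(v^2)\le C\delta Q(v)$$

to $\mathcal E(v)$, by (12). For every other link, $m_e\le2x_e/\lambda_i+2x_e/\lambda_j\le2\nu_j+2\nu_i$. These links contribute at most $2\|v\|_\infty^2\sum_{j:\lambda_j<1}\nu_j\lambda_j\le2\kappa\|v\|_\infty^2$. This proves (13).

Put $y_e=\log x_e$. Then $\psi(\eta)=\Phi(y)$, where $\Phi(y)=\sum_iG(\log\sum_{e\ni i}e^{y_e})$. Differentiation gives

$$\frac{\partial\Phi}{\partial y_e}=x_e\Bigl\{\frac{g_1(\lambda_i)}{\lambda_i}+\frac{g_1(\lambda_j)}{\lambda_j}\Bigr\}=m_e,\qquad\Phi''(v,v)=Q(v)\le\sum_em_ev_e^2.$$

The contribution of node $i$ to $\Phi'''(u,v,v)$ is

$$g_3\,E_iu\,(E_iv)^2+g_2\{E_iu\operatorname{Var}_iv+2E_iv\operatorname{Cov}_i(u,v)\}+g_1E_i\{(u-E_iu)(v-E_iv)^2\}.$$

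By (12) and $g_2\le g_1$, it follows that $|\Phi'''(u,v,v)|\le C\|u\|_\infty Q(v)$.

As a function of $\eta_e$, we have $y_e'=(1-e^{-x_e})/x_e\in(0,1]$ and $x_e'=p_e$. Hence $1-y_e'$, $|y_e''|$ and $|y_e'''|$ are all at most $1\wedge x_e$. With products of vectors taken coordinatewise,

$$\psi''(v,v)=Q(y'v)+\sum_em_ey_e''v_e^2.\tag{17}$$

The last sum is at most $\mathcal E(v)$ in absolute value, and $Q((1-y')v)\le\mathcal E(v)$. Thus $Q/2-2\mathcal E\le\psi''\le2Q+3\mathcal E$, and (14) follows from (13).

The derivative of $\log(g_1/\lambda)$ in $\log\lambda$ is $g_2/g_1-1\in[-1,0]$. Therefore the derivative of $m_e$ in the direction $u$ of $\eta$ satisfies

$$|\partial_um_e|\le2\|u\|_\infty m_e.\tag{18}$$

Since $\partial\psi/\partial\eta_e=m_ey_e'$, this proves (16). Finally, differentiating (17) gives

$$\psi'''(u,v,v)=\Phi'''(y'u,y'v,y'v)+2\Phi''(y'v,y''uv)+\sum_e(y_e''\,\partial_um_e+m_ey_e'''u_e)v_e^2.$$

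We have $Q(y'v)\le2Q(v)+2\mathcal E(v)$ and $Q(y''uv)\le\|u\|_\infty^2\mathcal E(v)$. By the Cauchy–Schwarz inequality, each term is at most $C\|u\|_\infty\{Q(v)+\mathcal E(v)\}$ in absolute value. Now (13) gives (15). ∎

### B.2 The score

Use the coordinates $\vartheta=I^{1/2}(\theta-\theta_0)$. The corresponding change in $\eta$ is $u=DI^{-1/2}\vartheta$, and $\|u\|_\infty\le\sqrt h\|\vartheta\|$. A bounded change in $\eta$ alters $x_e$, $m_e$, $\delta$ and $\kappa$ by bounded factors, by (18) and $0<y_e'\le1$. Lemma 5 therefore applies, eventually, at all the points used below.

Let $v=DI^{-1/2}a$ with $\|a\|=1$, and put $F=\psi''(v,v)+5\bar\kappa\|v\|_\infty^2$. At $\theta_0$ we have $F\le1+5\bar\kappa h\le2$. For $\sqrt h\|\vartheta\|\le1$, inequalities (14) and (15) give $|\partial_uF|\le C\|u\|_\infty F$ along the segment from $0$ to $\vartheta$. Gronwall's inequality yields

$$\|\nabla^2_\vartheta\ell(\vartheta)+\mathrm{Id}\|\le C\sqrt h\|\vartheta\|.\tag{19}$$

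Moreover, (7) gives, throughout $\Theta$,

$$\|\nabla_\vartheta\ell^*-\nabla_\vartheta\ell\|\le400\bar\kappa\sqrt h=o(1).\tag{20}$$

Let $\eta_0=\eta(\theta_0)$ and $\xi=\nabla_\vartheta\ell(0)=I^{-1/2}D^T\{A-\nabla\psi(\eta_0)\}$. Given $S$, the vector $A$ follows an exponential family with log-partition function $\Psi=\psi+\Delta$. Hence

$$\log Ee^{\vartheta^T\xi}=\Psi(\eta_0+\zeta+u)-\Psi(\eta_0+\zeta)-u^T\nabla\psi(\eta_0).$$

By (7), replacing $\Psi$ by $\psi$ changes the right side by $O(\bar\kappa\|u\|_\infty)$. Removing $\zeta$ then changes it by

$$\int_0^1\!\!\int_0^1\psi''_{\eta_0+t\zeta+t'u}(u,\zeta)\,dt\,dt',$$

which is $O(\omega\|u\|_\infty)$ by (16). Applying (19) to what remains, we obtain

$$\log Ee^{\vartheta^T\xi}=\tfrac12\|\vartheta\|^2+O\bigl\{\sqrt h\|\vartheta\|(\bar\kappa+\omega+\|\vartheta\|^2)\bigr\}$$

for $\sqrt h\|\vartheta\|\le1$.

By Assumption 3, for every sequence of unit vectors $a$ the moment generating function of $a^T\xi$ converges to that of $\mathcal N(0,1)$. So $a^T\xi$ converges in distribution, with all its moments. In particular, $E\|\xi\|^2=O(d)$ and $\|\operatorname{Cov}(\xi)-\mathrm{Id}\|\to0$. When $\zeta=0$, the covariance of $\xi$ is $I^{-1/2}I^*I^{-1/2}$, which proves the claim about $I^*$.

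### B.3 The estimator

Consider the ball $\|\vartheta\|\le\tau$ with $\tau=4(\|\xi\|+1)=O_P(\sqrt d)$. With probability tending to one, it lies in $\Theta$ and, by (19), $-\nabla^2_\vartheta\ell\succeq\mathrm{Id}/2$ on it. On its boundary the outward radial derivative of $\ell$ is then at most $\|\xi\|-\tau/2\le-2$.

By (20), the radial derivative of $\ell^*$ there is at most $-3/2$. As $\ell^*$ is concave, the same bound holds farther out along each ray. Using (20) again, both $\ell$ and $\ell^*$ decrease along every ray in $\Theta$ outside the ball. Their maximizers $\hat\vartheta$ and $\hat\vartheta^*$ therefore lie inside the ball, and $\hat\vartheta$ is unique by strict concavity.

The equation $\nabla_\vartheta\ell(\hat\vartheta)=0$ and (19) give

$$\|\hat\vartheta-\xi\|\le C\sqrt h\,\tau^2=O_P(d\sqrt h)=o_P(1).$$

Also $I^{-1/2}I(\hat\theta)I^{-1/2}=\mathrm{Id}+o_P(1)$ in operator norm, by (19). With Section B.2, this proves the normal limit.

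Finally, $\|\nabla_\vartheta\ell(\hat\vartheta^*)\|\le400\bar\kappa\sqrt h$, so strong concavity gives $\|\hat\vartheta-\hat\vartheta^*\|\le800\bar\kappa\sqrt h$. Equations (19) and (20) also give

$$\ell^*(\vartheta)-\ell^*(0)=\vartheta^T\xi-\|\vartheta\|^2/2+o(1)$$

for bounded $\vartheta$, which is local asymptotic normality. ∎

## C Proofs of Theorems 3 and 4

### C.1 Two preliminary facts

First, $\sum_em_e=M$, and $p_e(1+b_i+b_j)=m_ey_e'$ with $0\le1-y_e'\le x_e$. For the vector $\mathbf 1$ of ones, (12) gives $Q(\mathbf 1)=\sum_ig_2(\lambda_i)\asymp s$. Thus $\mathcal E(\mathbf 1)=O(\delta s+\kappa)$ by (13). When $\zeta=0$, it follows from (7) that the number $N=\sum_eA_e-|S|+1$ of independent cycles satisfies

$$EN=\{1+O(\delta)\}s+O(\kappa).\tag{21}$$

Second, we need a standard comparison.

**Lemma 6.** *Let Assumptions 1–3 hold with $d$ fixed, $M\to\infty$ and $I\asymp M\,\mathrm{Id}$. Let $\tilde\ell$ be concave, with third derivatives $O(M)$ on a fixed neighbourhood of $\theta_0$. Suppose its gradient and Hessian at $\theta_0$ differ from those of $\ell$ by $o(\sqrt M)$ and $o(M)$ respectively. Then its maximizer, in the coordinates $\vartheta$, is $\xi+o_P(1)$.*

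*Proof.* Taylor's theorem gives $\tilde\ell(\vartheta)-\tilde\ell(0)=\vartheta^T\xi-\|\vartheta\|^2/2+o(1)$ uniformly on bounded sets. Fix $\varepsilon>0$. Since $\xi$ is tight, with probability tending to one $\tilde\ell(\xi)$ exceeds every value of $\tilde\ell$ on the sphere of radius $\varepsilon$ about $\xi$. Concavity puts the maximizer inside that sphere. ∎

### C.2 Proof of Theorem 3

(a) Let $v_e=a+t^TZ_e$. The variance terms in $Q$ and Assumption 4 give $Q(v)\ge cM\|t\|^2$. The mean terms give $Q(v)\ge csa^2-Cs\|t\|^2$. Since $s\le M$, a suitable convex combination of these inequalities gives $Q(v)\ge c(sa^2+M\|t\|^2)$. The matching upper bound holds because $Z$ is bounded.

As $\kappa=o(s)$, inequality (14) gives $I\asymp\operatorname{diag}(s,M,\dots,M)$. Hence $h=O(1/s)$, and Assumption 3 holds.

(b) Let $P$ and $P'$ be the conditional laws under $\mu_0$ and $\mu_0-1$. Since $N\ge0$,

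$$\frac{dP'}{dP}=\frac{e^{-N}}{E_Pe^{-N}}\ge e^{-N}.$$

By (21), $E_PN\le L$ for a constant $L$, so $P(N\le4L)\ge3/4$. Every event of $P$-probability at least $1/2$ therefore has $P'$-probability at least $e^{-4L}/4$. Apply this to the event that an estimator is within $1/3$ of $\mu_0$. If the estimator is consistent under $P$, it cannot be consistent under $P'$.

(c) Regard $\mu_0$ as part of the offset, so that $D_e=Z_e$, and take $\Theta=\{\gamma:\|D(\gamma-\gamma_0)\|_\infty\le1\}$. Then $\bar\kappa=O(\kappa)$. By (14) and Assumption 4, $I\asymp M\,\mathrm{Id}$, so $h=O(1/M)$ and Theorem 2 applies to this model.

We compare the first two derivatives of $\ell$ and $\ell_0$ at $\gamma_0$. Replacing $G(\log\lambda_i)$ by $\log\lambda_i$ changes the derivatives of the $i$th term by $O(g_1(\lambda_i)-1)$, by (12). These errors sum to $O(s)$.

Next, $p_e$, $p_e(1-p_e)$ and $e^{\eta_e}$ all equal $x_e\{1+O(x_e)\}$. Replacing $\log\lambda_i$ by $\log\sum_{e\ni i}e^{\eta_e}$ therefore changes its first two derivatives by $O(\sum_{e\ni i}x_e^2/\lambda_i)$. These errors sum to $O(\mathcal E(\mathbf 1))=O(s+\kappa)$.

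The gradients and Hessians thus differ by $o(\sqrt M)$. The function $\ell_0$ is concave, with third derivatives $O(|S|)=O(M)$. Lemma 6 shows that $\check\gamma$ is asymptotically equivalent to the efficient estimator with $\mu_0$ known, and $J=I+o(M)$. ∎

### C.3 Proof of Theorem 4

Suppose $B=o(\sqrt M)$. The function $g_1-1+f$ is bounded away from zero, so $M=s+|S|\le C(s+B)$. Hence $s\asymp M$ and $I\asymp M\,\mathrm{Id}$.

The difference $\ell-\ell_{\rm N}=-\sum_i\log(1-e^{-\lambda_i})$ has gradient $O(B)=o(\sqrt M)$ at $\theta_0$. Its Hessian has norm at most

$$C\sum_i(1+\lambda_i)f(\lambda_i)\le C(1+L)B+Cf(L)M$$

for every $L>0$. This is $o(M)$ when $L$ tends to infinity slowly. Thus $I_{\rm N}=I+o(M)$. The function $\ell_{\rm N}$ is concave, with third derivatives $O(X)=O(M)$ near $\theta_0$, and Lemma 6 gives the normal limit.

Conversely, suppose the normal limit holds. Since $M=\sum_ex_e+B$ and $B\le|S|$, we have $X\ge(1-\delta)\sum_ex_e\ge(1-\delta)s\to\infty$. The assumption on $I_{\rm N}$ gives $\tilde\theta-\theta_0=O_P(X^{-1/2})$. Expanding the naive score equation for $\mu$ yields

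$$\sum_eA_e-X=\{I_{\rm N}(\tilde\theta-\theta_0)\}_1+O_P(1).$$

Since $(I_{\rm N})_{11}=\{1+O(\delta)\}X$, the variable $Y=(\sum_eA_e-X)/\sqrt X$ converges to $\mathcal N(0,1)$.

On the other hand, Theorems 2 and 3(a) give $\operatorname{Var}(Y)=O(s/X)=O(1)$. A tight sequence with bounded variances has bounded second moments, so $Y$ is uniformly integrable and $EY\to0$. By (7),

$$\sqrt X\,EY=\sum_ep_e(b_i+b_j)+O(\kappa)=\{1+O(\delta)\}B+o(\sqrt X).$$

Therefore $B=o(\sqrt X)$, and $X\le M$ completes the proof. ∎
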